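# Multilayer perceptrons on Gaussian data with missing values: exact width and the need for depth

Claude

*Autonomous unpublished manuscript*

## Abstract

When a response is linear in $d$ Gaussian features, some of which are missing, a ReLU network with one hidden layer of $2^d$ units is known to be Bayes consistent. We determine how far this can be improved. First, $2^{d-1}$ units always suffice, and this number is necessary for almost every covariance matrix, even when values are missing completely at random (MCAR). Our main result is that neither a large error tolerance nor a fixed number of extra layers removes the exponential. We exhibit a very ill-conditioned Gaussian MCAR model in which the Bayes predictor explains almost all the variance of the response, whereas every network with $L$ hidden layers of width at most $2^{cd/L}$ explains almost none, whatever its weights. Width $2^{O((d/L)\log L)}$ suffices for every Gaussian MCAR model at fixed accuracy, so the exponent is optimal up to a factor $\log L$.

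## 1 Introduction

A common way to predict from incomplete data is to impute by zeros, append the mask, and fit a multilayer perceptron (MLP). Le Morvan et al. (2020a) gave this practice a theoretical basis. For a linear response and Gaussian features, the Bayes predictor is affine on each missing-values pattern, and one hidden unit per pattern, $2^d$ in total, makes the MLP consistent. This count looks wasteful. A Gaussian MCAR model has only $O(d^2)$ parameters, and in their MCAR experiments a width proportional to $d$ predicted well.

Later work has looked for cheaper predictors. NeuMiss networks unroll a Neumann series, with an error that depends on the conditioning of the covariance (Le Morvan et al., 2020b). Other approaches use coefficients that are polynomial in the mask (Bertsimas et al., 2024) or a learned embedding of the mask (Ma et al., 2025). The lower bounds in this literature concern the sample size (Ayme et al., 2022; Ma et al., 2025). They do not say how large a network must be.

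Lower bounds on network size are known for targets built for that purpose (Eldan and Shamir, 2016; Telgarsky, 2016; Safran, 2026). These targets oscillate or have many affine pieces, while ours is affine once the mask is fixed. The closest result is that of Krishnan and Mossel (2026). They show that a function on $\{0,1\}^d$ whose values are linearly independent over $\mathbb Q$ requires $\text{width}^{\text{depth}}=\Omega(2^d)$, by a dimension count in the spirit of Shoup and Smolensky (1997). Their bound concerns exact computation only, since an arbitrarily small perturbation destroys rational independence.

After setting up the problem, we show that the bound $2^d$ can be halved and no more. The lower bound here adapts the count of Krishnan and Mossel. We then prove our main result, an exponential lower bound that holds at every fixed depth, for unrestricted weights, and for merely improving on a constant prediction. It needs a different argument, based on polynomial relations and expander graphs. Finally, we give a nearly matching construction at every depth.

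## 2 Problem setting

**Notation (Missing values).** The features are $X\in\mathbb R^d$ and the mask is $M\in\{0,1\}^d$, with $M_j=1$ when $X_j$ is missing. For a pattern $m$, $obs(m)$ and $mis(m)$ are the sets of observed and missing indices. We write $[d]=\{1,\dots,d\}$, $\odot$ for the entrywise product, and $z_+=\max(z,0)$.

The response is $Y=\beta_0+\langle\beta,X\rangle+\varepsilon$, where $\varepsilon$ is an independent centred Gaussian noise, possibly zero. A predictor $f$ is a function of $(X\odot(\mathbf 1-M),M)$, with risk $R(f)=\mathbb E[(Y-f)^2]$. The Bayes predictor is $f^\star$ and its risk is $R^\star$.

**Assumption 2.1 (Gaussian MCAR model).** $X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite. The $M_j$ are independent of each other and of $X$, and $\mathbb P(M_j=1)=p\in(0,1)$.

Our constructions are ordinary ReLU MLPs fed with $(X\odot(\mathbf 1-M),M)$. Our lower bounds hold for a larger class, in which any computation on the mask alone is free.

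**Definition 2.1 (Gated network).** A gated network with widths $n_1,\dots,n_L\ge2$ computes
$$h^{(0)}=x\odot(\mathbf 1-m),\qquad h^{(\ell)}=g^{(\ell)}(m)\odot\sigma^{(\ell)}\big(W^{(\ell)}h^{(\ell-1)}+b^{(\ell)}(m)\big),$$
and outputs $W^{(L+1)}h^{(L)}+b^{(L+1)}(m)$. The weights $W^{(\ell)}$ are arbitrary real matrices. Each coordinate of $\sigma^{(\ell)}$ is a ReLU or the identity. The biases $b^{(\ell)}(m)$ and the gates $g^{(\ell)}(m)\in\{0,1\}^{n_\ell}$ are arbitrary functions of the mask. The number of *paths* is
$$P=n_1n_2\cdots n_L .$$

This class contains MLPs, NeuMiss networks (with width $2d$), and the networks of Ma et al. (2025) with constant imputation and a mask embedding of any size. We call an architecture *consistent* if the infimum of the risk over its networks is $R^\star$. All our statements concern approximation error, so the lower bounds hold for any sample size and any training algorithm.

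## 3 Exact width

**Theorem 3.1 (Exact width).** *Let $d\ge3$.*

1. *Assume that $\mathbb E\|X\|^2<\infty$ and that $f^\star$ is affine on each pattern. Then the MLP with one hidden layer of $2^{d-1}$ units is consistent. If $X$ is bounded, it represents $f^\star$ exactly.*
2. *Grant Assumption 2.1 and fix $\beta$ with nonzero entries. For Lebesgue-almost every $\Sigma$, every consistent gated architecture has $P\ge2^{d-1}$. The same holds for $\Sigma=BB^\top+D$, for any positive diagonal $D$, any $r\ge1$ and almost every $B\in\mathbb R^{d\times r}$.*

The proof is in Appendix B. The coefficient of a feature takes $2^{d-1}$ values, one for each pattern in which the feature is observed, and each value costs one path. To meet this count, every unit must be useful for all features at once. We achieve this with units that are each active on half of the patterns.

Part 1 covers the Gaussian pattern mixture model of Le Morvan et al. (2020a). Part 2 applies almost surely to their MCAR simulations. However, it does not quantify the excess risk of a smaller network, which could be negligible. The next section shows that it need not be.

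## 4 Lower bound at every depth

### 4.1 A factor model

**Example 4.1 (A weak factor behind strong ones).** Let $1\le r<d$. Draw $U\in\mathbb R^{d\times r}$ and $w\in\mathbb R^d$ once and for all, with independent $\mathcal N(0,1)$ entries. Take $\tau=4^{-d}$ and $\lambda\ge2^{5^d}$. With independent standard Gaussian $G\in\mathbb R^r$, $G_0\in\mathbb R$ and $\Xi\in\mathbb R^d$, set
$$X=\lambda UG+wG_0+\tau\Xi .$$
Let $\beta$ be the shortest vector with $U^\top\beta=0$ and $\langle w,\beta\rangle=1$, and let
$$Y=\langle\beta,X\rangle=G_0+\tau\langle\beta,\Xi\rangle .$$
The mask follows Assumption 2.1.

**Theorem 4.1 (Main result).** *In Example 4.1, with probability tending to one over $(U,w)$ as $d\to\infty$, we have $1\le\operatorname{Var}(Y)\le1+2^{-d}$ and the following bounds hold.*

1. *Fix $p\in(0,1)$ and take $r=\lfloor(1-p)d/2\rfloor$. For a constant $c>0$ depending only on $p$,*
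$$R^\star\le2^{-cd},\qquad\text{while}\qquad R(f)\ge1-2^{-cd}$$
*for every gated network $f$ with $P\le2^{cd}$.*
2. *Take $p=1/2$ and $r=\lfloor d/2\rfloor$. Every gated network with $P\le2^{d/2}/(4d^{5/4})$ satisfies*
$$R(f)\ge R^\star+\frac1{20\sqrt d}.$$

Thus an MLP with $L$ hidden layers needs width above $2^{cd/L}$ to explain even one percent of the variance. A network of polynomial width, NeuMiss included, needs depth $\Omega(d/\log d)$. The constant $c$ given by the proof is very small. Part 2 gives the explicit exponent $1/2$ at a finer accuracy.

### 4.2 Main ideas

A useful predictor must cancel the strong factors, so its slope $v$ must satisfy $U^\top v\approx0$ using observed features only. We replace these approximate cancellations by exact algebraic ones.

**Definition 4.1 (Relation space).** Let $u=(u_{ji})$ be a $d\times r$ matrix of indeterminates. A *relation* is a vector of polynomials $v\in\mathbb R[u]^d$ with $u^\top v=0$. A *relation space* is a finite-dimensional real vector space $E$ of relations. It *serves* the pattern $m$ if it contains a nonzero vector that vanishes on $mis(m)$.

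**Proposition 4.1 (From networks to relations).** *With probability tending to one over $(U,w)$, for every gated network $f$ with $dP\le2^{d/2}$ there is a relation space $E$ with $\dim E\le dP$ and*
$$R(f)\ge(1-2^{-d})\,\mathbb P(E\text{ does not serve }M).$$

**Proposition 4.2 (Small spaces serve few patterns).** *For every $\rho\in(0,1)$ there are $\eta,\gamma>0$ such that, for $d$ large enough and $r\ge\rho d$, every relation space with $\dim E\le2^{\gamma d}$ satisfies*
$$\mathbb P(E\text{ serves }M)\le(1-\eta p)^d\dim E .$$

The second proposition is the heart of the argument. A typical pattern observes $\Omega(d)$ more features than are needed to cancel the strong factors. The network therefore has a great deal of freedom, and none of its slopes is forced. We show that, however this freedom is used, one more missing feature removes on average a constant fraction of the remaining dimension.

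Appendices C and D prove the two propositions, and Appendix E deduces the theorem.

## 5 Trading off width and depth

**Theorem 5.1 (Upper bound).** *Grant Assumption 2.1. Let $\epsilon\in(0,1)$, $L\ge2$ and $k=\lceil d/(L-1)\rceil$. Some MLP with $L$ hidden layers has risk at most $R^\star+\epsilon\operatorname{Var}(Y)$, where the first $L-1$ layers have width at most $5d^3(eL)^k$ and the last has width $4\lceil2/\epsilon\rceil$.*

The proof, in Appendix F, uses the Faddeev–LeVerrier recursion, a classical tool for parallel matrix inversion (see Csanky, 1976). Each layer performs $k$ steps of the recursion, and the last layer divides by the determinant.

Fix $p$ and $\epsilon$ in $(0,1)$. Let $n^\star(d,L)$ be the smallest width with which $L$ hidden layers reach excess risk $\epsilon\operatorname{Var}(Y)$ in every Gaussian MCAR model. For large $d$ and $2\le L\le d$, Theorems 4.1 and 5.1 give
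$$c\,\frac dL\;\le\;\log_2n^\star(d,L)\;\le\;C\,\frac dL\log L ,$$
where $c$ and $C$ do not depend on $d$ or $L$.

## 6 Discussion and conclusion

The $2^d$ hidden units of Le Morvan et al. (2020a) can be reduced by exactly a factor of two. The exponential is already present in the MCAR model, despite its $O(d^2)$ parameters. In the worst case it persists at any fixed depth and any nontrivial accuracy, and only a nearly linear depth removes it.

Example 4.1 is a limit on what can be guaranteed, and does not describe typical data: its condition number is doubly exponential in $d$. Some ill-conditioning is unavoidable, since Neumann iterations converge quickly on well-conditioned models. As in Safran (2026), the large scale also places the result outside the circuit-complexity barriers of Vardi and Shamir (2020).

We leave open how far the condition number can be reduced, whether the factor $\log L$ is needed, and whether $P\ge2^{d-o(d)}$ is necessary at constant accuracy when $p=1/2$.

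---

# Supplementary materials

## A Slopes of a gated network

We write $f_m(x)$ for the output of $f$ when the complete vector $x\in\mathbb R^d$ is masked by $m$.

**Lemma A.1.** *For every gated network there are $c_1,\dots,c_P\in\mathbb R^d$ such that, for every $m$:*

* *(a) $\mathbb R^d$ is partitioned into at most $2^{n_1+\dots+n_L}$ convex cells. On each cell, $f_m$ agrees with an affine function of slope $(\mathbf 1-m)\odot\sum_\pi q_\pi c_\pi$ for some $q\in\{0,1\}^P$.*
* *(b) $f_m$ is Lipschitz and has at most $P^2$ affine pieces along any line.*

*Proof.* For a path $\pi=(k_1,\dots,k_L)$, set
$$c_\pi=W^{(L+1)}_{k_L}W^{(L)}_{k_L,k_{L-1}}\cdots W^{(2)}_{k_2,k_1}W^{(1)}_{k_1,\cdot}.$$
A cell is obtained by prescribing which ReLUs have a positive input. On a cell, each unit multiplies its input by $0$ or $1$, and expanding the matrix product gives (a). Along a line, layer $\ell$ cuts each existing piece into at most $n_\ell+1\le n_\ell^2$ pieces, which gives (b). ∎

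## B Proof of Theorem 3.1

### B.1 Construction with $2^{d-1}$ units

Let $s=\mathbf 1-2m\in\{\pm1\}^d$, so that feature $j$ is observed on the facet $\{s_j=1\}$. Put
$$\omega=(d-2,1,\dots,1),\qquad\mathcal T=\{t\in\{\pm1\}^d:t_1t_2t_3=1\}.$$
The set $\mathcal T$ contains one point of each pair $\{t,-t\}$, and $\sum_{t\in\mathcal T}t=0$. The integer $\langle\omega,s\rangle$ is always odd. Define
$$g(s)=\operatorname{sign}\langle\omega,s\rangle,\qquad g_t(s)=g(t\odot s),\qquad h_t=(1+g_t)/2 .$$

**The $g_t$, $t\in\mathcal T$, form a basis of the odd functions.** We have $g(s)=s_1$ except at $\pm s^\circ$, where $s^\circ=(1,-1,\dots,-1)$. Write $\chi_J(s)=\prod_{j\in J}s_j$. For $|J|$ odd, the Fourier coefficient of $g$ is
$$\hat g(J)=\mathbb 1_{J=\{1\}}-2^{2-d}\chi_J(s^\circ),$$
which is nonzero because $d\ge3$. Moreover,
$$\sum_{t\in\mathcal T}\chi_J(t)\,g_t=2^{d-1}\hat g(J)\,\chi_J .\tag{1}$$
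So these $2^{d-1}$ functions span the odd functions, a space of dimension $2^{d-1}$.

**The $h_t$, $t\in\mathcal T$, form a basis on every facet $\{s_j=1\}$.** Suppose that $\sum_ta_th_t$ vanishes on this facet, and let $\bar a=\sum_ta_t$. The odd function $\sum_ta_tg_t$ equals $-\bar a$ on the facet, hence equals $-\bar as_j$ everywhere. By (1),
$$a_t=-\frac{\bar a\,t_j}{2^{d-1}\hat g(\{j\})}.$$
Summing over $\mathcal T$ gives $\bar a=0$, so all $a_t$ vanish. The facet has $2^{d-1}$ points, which proves the claim.

**Slopes and intercepts.** Write $f^\star_m(x)=\delta_0(m)+\sum_{j\in obs(m)}\delta_j(m)x_j$. By the previous step, there are numbers $a_{tj}$ and $a'_{tj}$ such that, whenever $m_j=0$,
$$\sum_ta_{tj}h_t(s)=\delta_j(m),\qquad\sum_ta'_{tj}h_t(s)=\frac{\delta_0(m)-\delta_0(\mathbf 1)}{|obs(m)|}.$$
Let $\phi_t=\sum_j(1-m_j)(a_{tj}x_j+a'_{tj})$, which is affine in the input of the MLP. Then
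$$f^\star=\delta_0(\mathbf 1)+\sum_{t\in\mathcal T}h_t(s)\phi_t .$$

**The network.** Since $\sum_{t\in\mathcal T}t=0$,
$$\sum_{t\in\mathcal T}\langle\omega,t\odot s\rangle_+=\frac12\sum_{t\in\mathcal T}|\langle\omega,t\odot s\rangle|=\frac14\sum_{t\in\{\pm1\}^d}|\langle\omega,t\rangle|=:K,$$
which does not depend on $s$. For $\Lambda>0$, consider the MLP
$$f^\Lambda=\delta_0(\mathbf 1)-\Lambda K+\sum_{t\in\mathcal T}\big(\phi_t+\Lambda\langle\omega,t\odot s\rangle\big)_+ .$$
As $|\langle\omega,t\odot s\rangle|\ge1$, unit $t$ differs from $h_t(s)\phi_t+\Lambda\langle\omega,t\odot s\rangle_+$ by at most $(|\phi_t|-\Lambda)_+$. Therefore
$$|f^\Lambda-f^\star|\le\sum_{t\in\mathcal T}(|\phi_t|-\Lambda)_+ .$$
This tends to $0$ in $L^2$ as $\Lambda\to\infty$. If $X$ is bounded, it vanishes for large $\Lambda$. ∎

### B.2 Lower bound

Let $\mathcal M=\{m:m_1=0\}$, a set of $2^{d-1}$ patterns.

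**Consistency forces a rational relation.** Take networks $f^{(k)}$ of a fixed architecture with $R(f^{(k)})\to R^\star$. Every pattern has positive probability, so $f^{(k)}_m(X)\to f^\star_m(X)$ in $L^2$ for each $m$.

For each $m$ and $k$, choose a cell of probability at least $2\alpha$, where $2\alpha=2^{-(n_1+\dots+n_L)}$. Let $\psi$ be the affine function given by Lemma A.1 that agrees with $f_m^{(k)}-f_m^\star$ on this cell, and let $\varsigma$ be the standard deviation of $\psi(X)$. Since $\psi(X)$ is Gaussian, $\mathbb P(|\psi(X)|<\alpha\varsigma)\le\alpha$. The squared error on the cell is thus at least $\alpha^3\varsigma^2$. Hence $\varsigma\to0$, and since $\Sigma$ is positive definite, the slopes on the chosen cells converge to the slope of $f^\star_m$.

Along a subsequence, the vectors $q(m)\in\{0,1\}^P$ of these cells do not depend on $k$. Then $(\delta_1(m))_{m\in\mathcal M}$ is a limit of vectors in the column space of the $0/1$ matrix $(q_\pi(m))_{m\in\mathcal M,\pi}$, so it belongs to that space. If $P<2^{d-1}$, the numbers $\delta_1(m)$ are therefore linearly dependent over $\mathbb Q$.

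**Such relations are exceptional.** With $S=obs(m)$, Gaussian conditioning gives
$$\delta_1(m)=\beta_1+\big(\Sigma_{S,S}^{-1}\Sigma_{S,S^c}\beta_{S^c}\big)_1 .$$
For $\Sigma=bb^\top+D$, this becomes
$$\delta_1(m)=\beta_1+\frac{(b_1/D_{11})\sum_{j\notin S}b_j\beta_j}{1+\sum_{j\in S}b_j^2/D_{jj}}.$$
These rational functions of $b$ are linearly independent. Indeed, fix $S\ne[d]$ containing $1$. Choose $b\in\mathbb C^d$ with $b_j^2/D_{jj}=-1/|S|$ on $S$, and $b_j=\operatorname{sign}(\beta_j)\sqrt{D_{jj}}$ outside $S$. The denominator attached to a set $S'$ equals
$$1-|S\cap S'|/|S|+|S'\setminus S|,$$
which vanishes only for $S'=S$. The numerator attached to $S$ is nonzero. So the coefficient of $S$ in any linear relation is zero. The only remaining function, for $S=[d]$, is the nonzero constant $\beta_1$.

Each nontrivial rational combination of the $\delta_1(m)$ is thus a nonzero rational function of $\Sigma$. It is also a nonzero rational function of $B$, as one sees by taking $B=(b,0,\dots,0)$. It therefore vanishes on a null set, and there are countably many such combinations. ∎

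## C Proof of Proposition 4.1

Throughout, $d$ is large.

### C.1 The model

**Lemma C.1.** *With probability tending to one,*
$$1\le\operatorname{Var}(Y)\le1+2^{-d},\qquad\|\Sigma\beta\|\le d,\qquad R^\star\le\mathbb P(|obs(M)|\le r)+5\cdot2^{-d}.$$

*Proof.* For $|S|>r$, let $v^S$ be the shortest vector supported on $S$ with $U^\top v^S=0$ and $\langle w,v^S\rangle=1$. Then $1/\|v^S\|$ is the distance from $w_S$ to the column space of $U_{S,\cdot}$. This distance stochastically dominates $|\mathcal N(0,1)|$. By a union bound, with probability at least $1-2^{-d/2}$, all the $v^S$, including $\beta=v^{[d]}$, have norm at most $2^{3d/2}$.

The first two claims follow from $\operatorname{Var}(Y)=1+\tau^2\|\beta\|^2$ and $\Sigma\beta=w+\tau^2\beta$, since $\|w\|\le d-1$ with probability tending to one. For the third, predict $0$ when at most $r$ features are observed, and $\langle v^{obs(m)},X\rangle$ otherwise. In the latter case the risk is $\tau^2\|v^{obs(m)}-\beta\|^2\le4\cdot2^{-d}$. ∎

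### C.2 From approximate to exact cancellations

Set $\zeta=2^{-4^d}$.

**Lemma C.2.** *With probability tending to one over $U$, the following holds for all $K\le2^{d/2}$ and all $C\in\mathbb R^{d\times K}$. Let*
$$Q=\{q\in\{0,1\}^K:\|U^\top Cq\|<\zeta\|Cq\|\}.$$
*There is a relation space of dimension at most $K$ that contains, for each $q\in Q$, a nonzero vector whose support is included in that of $Cq$.*

*Proof.* **An event on $U$.** Let $N=d\lceil2^{d/2}\rceil$. For $k\le2^{d/2}$ and an unknown $d\times k$ matrix $\Phi$, consider the linear forms $(\Phi q)_j$ and $(u^\top\Phi q)_i$, with $q\in\{0,1\}^k$. There are at most $2d\,2^k$ of them. A *test matrix* is the square coefficient matrix $H(u)$ of $dk$ such forms. Its entries are $0$, $1$ or indeterminates. There are at most $\sum_k(2d\,2^k)^{dk}\le2^{N^2}$ test matrices.

The inequality of Carbery and Wright (2001) states that a nonzero polynomial $g$ of degree at most $N$ in independent standard Gaussian variables satisfies
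$$\mathbb P\big(|g|\le t\|g\|_{L^2}\big)\le C_0Nt^{1/N}\qquad(t>0),$$
with $C_0$ an absolute constant. If $g$ has integer coefficients, then $\|g\|_{L^2}\ge1$, as is seen from a top-degree term of its Hermite expansion.

Take $t=2^{-2N^3}$ and apply a union bound. With probability tending to one, $|\det H(U)|\ge2^{-2N^3}$ for every test matrix with $\det H(u)\not\equiv0$, and also $\max|U_{ji}|\le d$. Each such $H(U)$ has norm at most $Nd$, so its smallest singular value is at least
$$2^{-2N^3}(Nd)^{-N}>N\zeta .\tag{2}$$
We work on this event.

**One step.** Let $Q'\subset Q$ be nonempty, with real span $V$ of dimension $k$. Choose a set $I$ of $k$ coordinates such that $q\mapsto q_I$ is a bijection from $V$ to $\mathbb R^k$. Write $Cq=C'q_I$ on $V$, and note that $C'\ne0$. Consider the linear system in $\Phi$ given by
$$u^\top\Phi q_I=0\quad(q\in Q'),\qquad(\Phi q_I)_j=0\quad(q\in Q',\ (Cq)_j=0).$$

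Suppose it has only the zero solution over the field $\mathbb R(u)$. Then $dk$ of its equations form a test matrix $H$ with $\det H(u)\not\equiv0$. At $u=U$ and $\Phi=C'$, each left-hand side is at most $\zeta\sqrt k\,\|C'\|_F$ in absolute value. Thus $H(U)$ maps $C'$ to a vector of norm at most $N\zeta\|C'\|_F$, contradicting (2).

So there is a nonzero solution, and we may clear its denominators. This gives a nonzero $\mathbb R$-linear map $\varphi:q\mapsto\Phi q_I$ from $V$ to the relations, with $\operatorname{supp}\varphi(q)\subset\operatorname{supp}Cq$ for all $q\in Q'$.

**Iteration.** Start from $Q_0=Q$. While $Q_i$ is nonempty, construct $V_i$ and $\varphi_i$ from it, and put $Q_{i+1}=Q_i\cap\ker\varphi_i$. This is a proper subset of $Q_i$, and
$$\dim\varphi_i(V_i)\le\dim V_i-\dim V_{i+1},$$
where the span of the empty set is $\{0\}$. Hence $\sum_i\varphi_i(V_i)$ has dimension at most $K$. Each $q\in Q$ leaves the sequence at some step $i$, and $\varphi_i(q)$ is the required vector. ∎

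### C.3 Patterns that are not served

Apply Lemma C.2 to the matrix $C$ whose $dP$ columns are the vectors $(c_\pi)_je_j$, where $(e_j)$ is the canonical basis. Let $E$ be the resulting space, and fix a pattern $m$ that $E$ does not serve.

By Lemma A.1, every slope of $f_m$ has the form $Cq$ and vanishes on $mis(m)$. Hence $q\notin Q$. Let $\bar f$ and $\bar Y$ denote $f_m$ and $Y$ clipped to $[-d,d]$. Almost everywhere, $\nabla\bar f$ is either $0$ or a slope of $f_m$, so
$$\|\nabla\bar f\|\le\zeta^{-1}\sum_{i=1}^r|\langle U_{\cdot,i},\nabla\bar f\rangle| .$$

Fix all the Gaussian variables except $G_i$. As a function of $G_i$, $\bar f(X)$ has total variation at most $2dP^2$, by Lemma A.1(b). Its derivative is $\lambda\langle U_{\cdot,i},\nabla\bar f(X)\rangle$ almost surely, and the density of $G_i$ is at most $1/2$. Therefore
$$\mathbb E|\langle U_{\cdot,i},\nabla\bar f(X)\rangle|\le dP^2/\lambda .$$
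Gaussian integration by parts and Lemma C.1 now give
$$|\mathbb E[Y\bar f(X)]|=|\langle\Sigma\beta,\mathbb E\nabla\bar f(X)\rangle|\le\frac{d^3P^2}{\zeta\lambda}\le4^{-d}.$$
Clipping is a contraction, so
$$\mathbb E(Y-f_m(X))^2\ge\mathbb E(\bar Y-\bar f(X))^2\ge\mathbb E\bar Y^2-2\cdot4^{-d}-2d\,\mathbb E|Y-\bar Y|\ge1-2^{-d}.$$
The last step holds because $Y$ is a centred Gaussian with variance in $[1,2]$, so the errors due to clipping are $e^{-\Omega(d^2)}$. Since $M$ is independent of $X$, summing over the patterns that are not served proves the proposition. ∎

## D Proof of Proposition 4.2

Set
$$\nu=\lceil2/\rho\rceil,\quad a=1000\nu,\quad b=\nu a,\quad n=\lceil d/b\rceil,\quad s_0=\Big\lfloor\frac n{100a^2b}\Big\rfloor .$$
For large $d$, we have $d/\nu\le an\le r$. Since $s_0$ grows linearly in $d$, we can fix $\gamma>0$ such that $d\,2^{\gamma d}<2^{s_0/3-1}$ for large $d$.

### D.1 Reduction to sparse equations

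We use a bipartite graph of the kind that underlies expander codes (Sipser and Spielman, 1996). It joins $bn$ *features* $j$ to $an$ *checks* $i$. Write $j\sim i$ for adjacency, and $\Gamma(J)$ for the set of checks adjacent to a set $J$ of features.

**Lemma D.1.** *For large $n$ there is such a graph, without multiple edges, in which each feature has $a$ neighbours and*
$$|\Gamma(J)|\ge(a-2)|J|\qquad\text{whenever }|J|\le s_0,\tag{3}$$
$$\sum_i\Big(\sum_{j\sim i}y_j\Big)^2\le\frac an\Big(\sum_jy_j\Big)^2+16b\sum_jy_j^2\qquad\text{for all }y\in\mathbb R^{bn}.\tag{4}$$

*Proof.* Take a random $n$-covering of the complete bipartite graph $K_{b,a}$: each vertex becomes a class of $n$ vertices, and each edge becomes an independent uniform perfect matching.

Theorem 1.4 of Puder (2015) applies to random coverings of any fixed connected graph. It states that, for every $\epsilon>0$, with probability tending to one, all eigenvalues not inherited from the base graph are smaller than $\sqrt3\varrho+\epsilon$ in absolute value, where $\varrho$ is the spectral radius of the universal covering tree. Here $\varrho=\sqrt{a-1}+\sqrt{b-1}\le2\sqrt b$, and the inherited eigenvalues are $\pm\sqrt{ab}$ and $0$. So the check–feature incidence matrix has singular value $\sqrt{ab}$ on constant vectors, and all its other singular values are at most $4\sqrt b$. This gives (4).

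For (3), fix $J$ of size $s\le s_0$ and reveal its $as$ edges one at a time. Each edge hits an already reached check with conditional probability at most $s/(n-s)\le2s/n$. A failure requires at least $2s$ such repeats. Hence (3) fails with probability at most
$$\sum_{s=1}^{s_0}\binom{bn}s\binom{as}{2s}\Big(\frac{2s}n\Big)^{2s}\le\sum_{s=1}^{s_0}\Big(\frac{e^3a^2bs}n\Big)^s\le\sum_{s\ge1}4^{-s}=\frac13 .\qquad∎$$

Let $E$ be a relation space with $\dim E\le2^{\gamma d}$. Pad its vectors with zeros to length $bn$, adding the corresponding indeterminates. Give $u_{ji}$ weight $0$ if $j\sim i$ and weight $1$ otherwise.

For $v\ne0$, let $v^0$ be the nonzero homogeneous component of lowest weight of the vector $v$. Let $E^0$ be the span of the $v^0$ for $v\in E\setminus\{0\}$. It is the graded space associated with the filtration of $E$ by lowest weight, so $\dim E^0=\dim E$. Taking the lowest-weight component of $u^\top v=0$ shows that
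$$\sum_{j\sim i}u_{ji}v_j=0\qquad\text{for every check }i\text{ and every }v\in E^0.\tag{5}$$
Moreover, $\operatorname{supp}v^0\subset\operatorname{supp}v$. So if $E$ serves $m$, then $E^0$ contains a nonzero vector vanishing on $mis(m)$.

### D.2 Expansion of sets of monomials

A *node* is a pair $(j,\alpha)$ made of a feature and a monomial in $u$. For a set $A$ of nodes, let
$$\partial A=\{(i,u_{ji}\alpha):(j,\alpha)\in A,\ j\sim i\}.$$
The next lemma turns (3), which holds for sets of linear size, into expansion for sets of exponential size.

**Lemma D.2.** *If $|A|<2^{s_0/3-1}$, then $|\partial A|\ge(a-7)|A|$.*

*Proof.* Say that distinct nodes $(j,\alpha)$ and $(j',\alpha')$ are *linked through $i$* if $j\sim i$, $j'\sim i$ and $u_{ji}\alpha=u_{j'i}\alpha'$. This forces $j\ne j'$.

Suppose that every nonempty subset of $A$ has a node linked within that subset through at most $7$ checks. Remove such nodes one at a time. Each removal deletes at least $a-7$ elements from the current set $\partial A$, and the bound follows. It therefore suffices to prove the following claim.

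*If $A$ is finite and nonempty, and each of its nodes is linked within $A$ through at least $8$ checks, then $|A|\ge2^{s_0/3-1}$.*

We halve $A$ repeatedly, and restore expansion by a closure operation of the type used in proof complexity (Alekhnovich and Razborov, 2001). For each integer $t\ge0$ with $3t<s_0$, we construct a set of features $J_t$ and a nonempty set $A_t\subset A$ such that:

1. $|A_t|\le2^{-t}|A|$;
2. $|J_t|\le3t$ and $|\Gamma(J_t)|\le(a-3)|J_t|+3t$;
3. every feature outside $J_t$ has at most two neighbours in $\Gamma(J_t)$;
4. the features of the nodes of $A_t$ lie outside $J_t$, and $A_t$ is closed in $A$ under links through checks outside $\Gamma(J_t)$.

Start with $J_0=\emptyset$ and $A_0=A$. Suppose that $J_t$ and $A_t$ are given and that $3(t+1)<s_0$.

*Halving.* Pick $(j,\alpha)\in A_t$. By properties 3 and 4, it is linked to some $(j',\alpha')\in A_t$ through a check $i\notin\Gamma(J_t)$. The exponent of $u_{ji}$ differs in $\alpha$ and $\alpha'$. Partition $A_t$ according to this exponent, and let $A'$ be a smallest nonempty class. Then $|A'|\le|A_t|/2$.

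Links through checks other than $i$ preserve this exponent. So $A'$ is closed under links through checks outside $\Gamma(J_t)\cup\{i\}$, and each of its nodes is linked within $A'$ through at least $8-2-1=5$ checks. Let $J'$ be the set of features that occur in $A'$. Each of them shares at least five checks with other members of $J'$, so $|\Gamma(J')|\le(a-5/2)|J'|$. By (3), $|J'|>s_0$.

*Closure.* Add $j$ to $J_t$. Then, as long as possible, add a feature having at least three neighbours among the checks already reached. Every intermediate set $J$ satisfies
$$|\Gamma(J)|\le(a-3)|J|+3(t+1).$$
By (3), its size cannot reach $3(t+1)+1\le s_0$. The process therefore stops at a set $J_{t+1}$ satisfying properties 2 and 3.

Let $A_{t+1}$ consist of the nodes of $A'$ whose feature lies outside $J_{t+1}$. It is nonempty because $|J'|>s_0>|J_{t+1}|$, and it satisfies property 1. For property 4, note that $\Gamma(J_{t+1})\supset\Gamma(J_t)\cup\{i\}$. A link through a check outside $\Gamma(J_{t+1})$ thus stays in $A'$, and it cannot reach a feature of $J_{t+1}$.

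This completes the induction. Taking $t=\lceil s_0/3\rceil-1$ proves the claim. ∎

For a subspace $F\subset E^0$, define
$$F_j=\{v_j:v\in F\},\qquad F^{(i)}=\{(v_j)_{j\sim i}:v\in F\},\qquad T(F)=\sum_j\dim F_j .$$

**Lemma D.3.** *Every subspace $F\subset E^0$ satisfies $\sum_i\dim F^{(i)}\le7\,T(F)$.*

*Proof.* Fix a monomial order. By Gaussian elimination, a space of polynomials of dimension $k$ has exactly $k$ distinct leading monomials. Let $A$ be the set of nodes $(j,\alpha)$ such that $\alpha$ is a leading monomial of $F_j$. Then $|A|=T(F)\le d\,2^{\gamma d}$, so Lemma D.2 applies.

For a check $i$, consider the map $(z_j)\mapsto\sum_{j\sim i}u_{ji}z_j$ on $\bigoplus_{j\sim i}F_j$. By (5), its kernel contains $F^{(i)}$. Its image contains each $u_{ji}F_j$, so its rank is at least the number of elements of $\partial A$ with first coordinate $i$. Applying the rank–nullity theorem and summing over $i$, we get
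$$\sum_i\dim F^{(i)}\le a|A|-|\partial A|\le7|A| .\qquad∎$$

### D.3 From checks to the whole space

**Lemma D.4.** *Every subspace $F\subset E^0$ satisfies $T(F)\ge\frac{an}8\dim F$.*

*Proof.* We may assume $E^0\ne\{0\}$. Let $\theta>0$ be the minimum of $T(F)/\dim F$ over nonzero subspaces of $E^0$. Take a minimizer $F$ of smallest dimension $k$. Then $T(V)>\theta\dim V$ for every nonzero proper subspace $V$ of $F$.

**A balanced inner product.** We claim that $F$ has an inner product for which
$$\sum_j\Pi_j=\theta I,\tag{6}$$
where $\Pi_j$ is the orthogonal projector with kernel $\{v\in F:v_j=0\}$. This is the isotropic position of Forster (2002) and Bennett et al. (2008). We include the argument.

Identify $F$ with $\mathbb R^k$. Represent $v\mapsto v_j$ by a matrix $B_j$ of full row rank, omitting the indices with $F_j=\{0\}$. On positive definite matrices $H$ of determinant one, define
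$$\Psi(H)=\sum_j\log\det(B_jHB_j^\top).$$
Consider a sequence $H_l=O_l\operatorname{diag}(e^{x_{l,1}},\dots,e^{x_{l,k}})O_l^\top$ that leaves every compact set, with $O_l$ orthogonal and $x_{l,1}\ge\dots\ge x_{l,k}$. Then $\sum_tx_{l,t}=0$ and $x_{l,1}-x_{l,k}\to\infty$. Along a subsequence, $O_l\to O$. Let $V_t$ be the span of the first $t$ columns of $O$.

The columns $t$ for which $\dim B_jV_t>\dim B_jV_{t-1}$ form a nonzero maximal minor of $B_jO$. Keeping only the corresponding term in the Cauchy–Binet formula and summing by parts gives
$$\begin{aligned}\Psi(H_l)&\ge\sum_{t=1}^k\big(T(V_t)-T(V_{t-1})\big)x_{l,t}-O(1)\\&=\sum_{t=1}^{k-1}\big(T(V_t)-\theta t\big)(x_{l,t}-x_{l,t+1})-O(1)\longrightarrow\infty .\end{aligned}$$
So $\Psi$ attains its minimum. After a change of basis, the minimizer is $I$. Differentiating along $e^{tA}$, for $A$ symmetric with trace zero, gives $\sum_j\operatorname{tr}(\Pi_jA)=0$. Hence $\sum_j\Pi_j$ is a multiple of $I$, and taking traces gives (6).

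**Spectral bound.** Let $S_i=\sum_{j\sim i}\Pi_j$ and $T=T(F)=\theta k$. The matrix $S_i$ is positive semidefinite of rank $\dim F^{(i)}$, and $\sum_i\operatorname{tr}S_i=aT$. By the Cauchy–Schwarz inequality and Lemma D.3,
$$a^2T^2\le\Big(\sum_i\operatorname{rank}S_i\Big)\sum_i\operatorname{tr}S_i^2\le7T\sum_i\operatorname{tr}S_i^2 .$$
Now apply (4) to each entry of the matrices $\Pi_j$ in an orthonormal basis, and use (6):
$$\sum_i\operatorname{tr}S_i^2\le\frac an\theta^2k+16bT=\Big(\frac{a\theta}n+16b\Big)T .$$
Since $b=a^2/1000$, we obtain $a\theta/n\ge a^2/7-16b\ge a^2/8$. Thus $\theta\ge an/8$. ∎

### D.4 Removing features one at a time

Let $\eta=1/(8\nu)$, so that $an/8\ge\eta d$. Given $|mis(M)|$, draw the missing indices one at a time, uniformly without replacement from $[d]$. Let $F$ be the space of vectors of $E^0$ that vanish on the indices drawn so far.

Drawing $j$ lowers $\dim F$ by $\dim F_j$. Indices already drawn and padded indices have $F_j=\{0\}$. So the expected decrease is at least $T(F)/d$, which is at least $\eta\dim F$ by Lemma D.4. The final space therefore has expected dimension at most
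$$\mathbb E\big[(1-\eta)^{|mis(M)|}\big]\dim E=(1-\eta p)^d\dim E .$$
This space is nonzero whenever $E$ serves $M$, and Markov's inequality concludes the proof. ∎

## E Proof of Theorem 4.1

We work on the events of Lemma C.1 and Proposition 4.1, with $d$ large.

**Part 1.** Hoeffding's inequality and Lemma C.1 give
$$R^\star\le e^{-(1-p)^2d/2}+5\cdot2^{-d}.$$
Take $\rho=(1-p)/3$ in Proposition 4.2, and $c<\min(\gamma,1/2)$. If $P\le2^{cd}$, Propositions 4.1 and 4.2 give
$$R(f)\ge1-2^{-d}-d\,2^{cd}(1-\eta p)^d .$$
Both claims follow for $c$ small enough.

**Part 2.** Let $E$ be given by Proposition 4.1, so that $(\dim E)^2\le2^d/(16\sqrt d)$. Any $r$ rows of $u$ are linearly independent over $\mathbb R(u)$. Hence $E$ serves no pattern with at most $r$ observed features.

Consider next an observed set $S=\{j_0<j_1<\dots<j_r\}$ with $j_0=1$ and $j_r=d$. By Cramer's rule, a nonzero relation $v$ supported on $S$ has $v_1,v_d\ne0$ and
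$$v_1\det u_{S\setminus\{d\},\cdot}=\pm\,v_d\det u_{S\setminus\{1\},\cdot}.$$
Use the lexicographic order in which the $u_{ji}$ are listed row by row. The leading monomial $\operatorname{lm}$ of a minor is then its main diagonal, so
$$\frac{\operatorname{lm}(v_1)}{\operatorname{lm}(v_d)}=\prod_{i=1}^r\frac{u_{j_i,i}}{u_{j_{i-1},i}}.$$
The right-hand side determines $S$. As $v$ ranges over $E$, each of $\operatorname{lm}(v_1)$ and $\operatorname{lm}(v_d)$ takes at most $\dim E$ values. Thus $E$ serves at most $(\dim E)^2$ of these sets.

The number of such sets is the central binomial coefficient $\binom{d-2}{r-1}\ge2^d/(8\sqrt d)$. Hence
$$\mathbb P(E\text{ does not serve }M)\ge\mathbb P(|obs(M)|\le r)+\frac1{16\sqrt d}.$$
By Proposition 4.1 and Lemma C.1,
$$R(f)-R^\star\ge\frac1{16\sqrt d}-6\cdot2^{-d}\ge\frac1{20\sqrt d}.\qquad∎$$

## F Proof of Theorem 5.1

**A product of matrices affine in the mask.** Let $\tilde x=x\odot(\mathbf 1-m)$, $\Delta=\operatorname{diag}(\mathbf 1-m)$ and $A=\Delta\Sigma+I-\Delta$. Then $\det A=\det\Sigma_{obs(m),obs(m)}>0$, with the empty determinant equal to one. The Bayes slope is $A^{-1}\Delta\Sigma\beta$, and it vanishes on $mis(m)$. So $y=f^\star-\mathbb EY$ satisfies
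$$y\det A=(\tilde x-\mu)^\top\operatorname{adj}(A)\,\Delta\Sigma\beta,\qquad\det A=\tfrac1d\operatorname{tr}\big(A\operatorname{adj}(A)\big).$$
The Faddeev–LeVerrier recursion
$$B_1=I,\qquad B_{i+1}=AB_i-\tfrac1i\operatorname{tr}(AB_i)\,I$$
yields $\operatorname{adj}(A)=(-1)^{d-1}B_d$. Consider the state $z_i=B_i\otimes(\tilde x-\mu,1)$, of dimension $d^2(d+1)$. The state $z_1$ is affine in the input. Each of the $d$ maps
$$z_1\mapsto z_2\mapsto\dots\mapsto z_d\mapsto(y\det A,\det A)$$
is linear, with coefficients affine in $m$.

**The first $L-1$ layers.** Group these maps into $L-1$ consecutive blocks of at most $k$ maps, an empty block being the identity. The output of a block is a fixed linear function of the products $z\prod_{j\in J}m_j$, where $z$ is a coordinate of its input and $|J|\le k$. When $|z|\le\Lambda$,
$$z\prod_{j\in J}m_j=\Big(z-\Lambda\sum_{j\in J}(1-m_j)\Big)_+-\Big(-z-\Lambda\sum_{j\in J}(1-m_j)\Big)_+ .$$
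With $d$ more units to carry the mask, each block takes one layer of width at most
$$d+2d^2(d+1)\sum_{i\le k}\binom di\le5d^3(ed/k)^k\le5d^3(eL)^k .$$
For every fixed input, these layers are exact once $\Lambda$ is large enough.

**The last layer.** Let $V=\operatorname{Var}(Y)$, which we may assume positive. Put $h=\sqrt{\epsilon V}/2$, $K=\lceil2/\epsilon\rceil$ and $\phi(z)=z_+-(z-1)_+$. Using $4K$ units on the computed values of $y\det A$ and $\det A$, output
$$\mathbb EY-Kh+h\sum_{t=-K+1}^K\phi\big(\Lambda(y\det A-th\det A)\big).$$
This output is bounded uniformly in $\Lambda$. As $\Lambda\to\infty$, it converges pointwise, hence in $L^2$, to $\mathbb EY+\hat y$, where $\hat y=-Kh+h\sum_t\mathbb 1_{y>th}$. We have
$$|\hat y-y|\le h+(|y|-Kh)_+\le h+\frac{y^2}{4Kh}.$$
Given $M$, the variable $y$ is a centred Gaussian with variance at most $V$, so $\mathbb Ey^4\le3V^2$. Since $Kh\ge\sqrt{V/\epsilon}$,
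$$\|\hat y-y\|_{L^2}\le\Big(\frac12+\frac{\sqrt3}4\Big)\sqrt{\epsilon V}<\sqrt{\epsilon V}.$$
The excess risk is therefore below $\epsilon V$ for $\Lambda$ large enough. ∎
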